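\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mto}{\rightrightarrows}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\norm}[1]{\lVert #1\rVert}
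\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\dual}[2]{\langle #1,#2\rangle}

\title{From the Aubin property to local uniqueness and differentiability:
compactly perturbed variational and quasi-variational inequalities over polyhedric sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study variational inequalities over a polyhedric subset of a Hilbert space. The operator is Lipschitz, Gâteaux differentiable and strongly monotone only up to a compact term. We prove that the Aubin property with respect to the right-hand side implies that the solution is locally unique, Lipschitz and directionally differentiable. This extends a theorem of Dontchev and Rockafellar on polyhedra in $\R^n$. More generally, the normal cone can be replaced by a maximally monotone operator with a directionally differentiable resolvent and a conic proto-derivative.

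We deduce the same implication, with respect to shifts of the constraint, for quasi-variational inequalities with a strongly monotone operator and a translated polyhedric set. The data are again Lipschitz and Gâteaux differentiable, and the usual smallness of the translation map is needed only modulo a finite-dimensional subspace. For linear elliptic obstacle problems with a $C^1$ obstacle map whose derivative is compact, we characterize these properties by one condition at the reference solution.
\end{abstract}

\noindent\textbf{Keywords}\quad generalized equation, quasi-variational inequality, Aubin property, strong regularity, polyhedric set, resolvent, directional differentiability

\smallskip
\noindent\textbf{MSC (2020)}\quad 49J53, 49J40, 47J22, 47H11, 90C31

\section{Introduction}

This paper is concerned with the generalized equation
\begin{equation}\label{eq:ge}
	\zeta \in A(y,u) + B(y,u)
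\end{equation}
and the quasi-generalized equation
\begin{equation}\label{eq:qge}
	0 \in A(y,u) + B(y - \Phi(y,u) + \zeta, u).
\end{equation}
The unknown $y$ and the perturbation $\zeta$ belong to a Hilbert space $Y$, and $u$ is a parameter from a Banach space $U$. With respect to $y$, the maps $A$ and $\Phi$ are Lipschitz and $B$ is maximally monotone. The main example is the normal cone map $B = N_K$ of a polyhedric set $K$, such as the feasible set of an obstacle problem. Then \eqref{eq:ge} is a variational inequality (VI) and \eqref{eq:qge} is a quasi-variational inequality (QVI).

Wachsmuth \cite{W22} showed that directional differentiability passes from $A$, $\Phi$ and the resolvent of $B$ to the solution, provided that $A$ is strongly monotone and $\Phi$ has a small Lipschitz constant. These two hypotheses supply existence and uniqueness simultaneously. We ask what remains true if they hold only up to compact terms of arbitrary size. Solutions may then disappear or branch. Our main result says that, for polyhedric sets and Gâteaux differentiable data, they cannot branch as long as they persist in a Lipschitz manner: stable existence implies local uniqueness and directional differentiability.

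Two lines of research lead to this question. The first is the sensitivity analysis of QVIs. It builds on the differentiability of the projection onto polyhedric sets \cite{Haraux,Mignot} and was started in \cite{AHR} under a smallness condition on $\Phi$. That condition was weakened in \cite{W20,W22}, and it is also imposed in the analysis of extremal solutions in \cite{AHRW}. In \cite{CW}, it is replaced by order and concavity assumptions.

The second concerns the Aubin property, which asks that every solution near the reference point can be followed, with a Lipschitz bound, when $\zeta$ changes. For monotone operators, this implies uniqueness by an argument of Kenderov \cite{Kenderov}. For nonsmooth equations in general it does not, see \cite{KK}. Dontchev and Rockafellar \cite{DR} proved that it does for VIs with a smooth operator over a polyhedron in $\R^n$, using Robinson's theorem on coherently oriented normal maps \cite{Robinson}. This equivalence was recently extended to second-order cone programs \cite{CCSZhu}, to semidefinite programs \cite{CCSZhang} and, by Ma and Sun \cite{MaSun}, to $C^2$-cone reducible sets. All of these results are finite-dimensional. In Hilbert spaces, the stronger property of full stability has been characterized through local monotonicity in \cite{MN}. To our knowledge, no counterpart of the Dontchev--Rockafellar theorem was available for general polyhedric sets.

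We obtain the following results.
\begin{enumerate}[label=(\roman*)]
\item
Theorem~\ref{thm:main} concerns \eqref{eq:ge} under a Gårding inequality for $A$. We assume that $A$ and the resolvent of $B$ are directionally differentiable near the reference point. At that point, the derivative of $A$ has to be linear and that of $B$ conic; the latter is automatic for polyhedric sets. Then the Aubin property, the uniform solvability of the linearized equations and local Lipschitz single-valuedness are equivalent, and they imply directional differentiability. If $Y$ is separable, they are also equivalent to a determinant condition of Robinson's type (Corollary~\ref{cor:det}).
\item
Theorem~\ref{thm:qge} gives the same equivalence for \eqref{eq:qge} with a strongly monotone $A$, under the corresponding differentiability assumptions. The bound of \cite{W22} on $\Phi$ is required only modulo a finite-dimensional subspace. If $A$ is a gradient, this bound cannot be increased (Example~\ref{ex:shift}).
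\item
Theorem~\ref{thm:obstacle} treats obstacle-type QVIs in $H_0^1(\Omega)$ with a linear elliptic operator and a $C^1$ obstacle map with compact derivative. It replaces smallness by a necessary and sufficient condition at the reference solution.
\end{enumerate}
We need more differentiability than \cite{W22}, so our theorems do not contain the results of that paper. They use them to reduce \eqref{eq:ge} to a family of finite-dimensional equations.

As in \cite{PR,MaSun}, uniqueness is then derived from the fact that a topological index equals $\pm1$. The difficulty is to compute this index. The argument of \cite{MaSun} rests on the dimensions of normal cones. In our setting, the critical cone is typically infinite-dimensional, and it need not have interior points or extreme rays. Moreover, the reduced equations are no longer VIs over cones. We instead choose a counterexample whose cone is maximal with respect to inclusion, and show that the associated map is a one-sheeted covering over a half-space (Proposition~\ref{prop:cone}).

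Section~\ref{sec:notation} collects notation and facts on open Lipschitz maps. Sections~\ref{sec:ge} and~\ref{sec:qge} deal with \eqref{eq:ge} and \eqref{eq:qge}, and Section~\ref{sec:appl} with applications.

\section{Notation and preliminaries}\label{sec:notation}

All spaces are real. We identify $Y$ with its dual and write $\dual{\cdot}{\cdot}$ for the inner product. Closed and open balls are denoted by $B_r(y)$ and $U_r(y)$. For a nonempty, closed and convex set $K \subset Y$, we use the projection $\Proj_K$, the tangent cone $T_K$, the normal cone $N_K$ and its graph $\Gamma_K \subset Y \times Y$. The polar of a cone $\KK$ is $\KK^\circ$. The set $K$ is \emph{polyhedric} if, for all $(y,\xi) \in \Gamma_K$, the critical cone $T_K(y) \cap \xi^\perp$ is the closure of $\R_+(K-y) \cap \xi^\perp$.

If $B(\cdot,u)$ is maximally monotone, its resolvent is $J_B(\cdot,u) := (\id + B(\cdot,u))^{-1}$. For $\xi \in B(y,u)$, we follow \cite[Lemma~3.7]{W22} and define the proto-derivative of $B$ by
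\begin{equation*}
	\eta \in DB(y,u \mid \xi)(\delta,h)
	\quad:\Longleftrightarrow\quad
	\delta = J_B'(y+\xi,u;\delta+\eta,h).
\end{equation*}
For $h = 0$, this involves only the directional derivative of $J_B(\cdot,u)$. We will use the following result.

\begin{theorem}[{\cite[Theorem~3.2, Corollary~3.4, Theorem~3.10]{W22}}]\label{thm:W}
Let $\bar\xi := -A(\bar y,\bar u) \in B(\bar y,\bar u)$. For $u$ near $\bar u$, let $B(\cdot,u)$ be maximally monotone and let $A(\cdot,u)$ be strongly monotone and Lipschitz on $B_\varepsilon(\bar y)$, with uniform constants. Suppose that $A(\bar y,\cdot)$ and $J_B(q,\cdot)$, $q \in Y$, are continuous at $\bar u$. Then, for $u$ near $\bar u$, the inclusion $0 \in A(y,u) + B(y,u)$ has exactly one solution $S(u) \in B_\varepsilon(\bar y)$, and $S$ is continuous at $\bar u$.

If, in addition, $A$ and $J_B$ are directionally differentiable at $(\bar y,\bar u)$ and $(\bar y+\bar\xi,\bar u)$, respectively, then $\delta = S'(\bar u;h)$ exists for all $h \in U$ and is the unique solution of
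\[
	0 \in A'(\bar y,\bar u;\delta,h) + DB(\bar y,\bar u \mid \bar\xi)(\delta,h).
\]
\end{theorem}

\begin{definition}
An operator $D \colon Y \mto Y$ is \emph{conic} if $D$ or $D^{-1}$ has the form $H + N_\KK$, where $\KK \subset Y$ is a closed convex cone and $H \colon Y \to Y$ is linear, bounded and monotone.
\end{definition}

If $K$ is polyhedric, then $J_{N_K} = \Proj_K$ is directionally differentiable everywhere, and the proto-derivative of $N_K$ is the normal cone map of the critical cone, see \cite{Haraux,Mignot} and \cite[Proposition~3.9]{W22}. It is therefore conic with $H = 0$. The term $H$ allows for curvature.

For the rest of this section, we fix a finite-dimensional subspace $E \ne \{0\}$ of $Y$.

\begin{definition}
Let $O \subset Y$ be open and convex. An \emph{$E$-map} is a Lipschitz map $F \colon O \to Y$ with $F(g) - g \in E$ for all $g \in O$. Its \emph{slices} are the restrictions $F \colon O \cap (f+E) \to f+E$, $f \in Y$. We call $F$
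\begin{enumerate}[label=(\roman*)]
\item \emph{$\kappa$-open}, if $B_r(F(g)) \subset F(B_{\kappa r}(g))$ whenever $B_{\kappa r}(g) \subset O$,
\item \emph{coherent}, if the Jacobian determinant of each slice is nonnegative almost everywhere or nonpositive almost everywhere.
\end{enumerate}
A point $g \in O$ is \emph{simple} if $F$ is injective on a neighborhood of $g$.
\end{definition}

Since $F^{-1}(f) \subset f+E$, the slices of a $\kappa$-open $E$-map are $\kappa$-open. If $V$ is open and bounded with $\overline V \subset O$ and $f \notin F(\partial V)$, the Leray--Schauder degree $\deg(F,V,f)$ equals the Brouwer degree of the slice through $f$.

\begin{lemma}\label{lem:limit}
Let $(F_i)$ be a net of $\kappa$-open $E$-maps with a common Lipschitz constant, whose domains eventually contain any given ball. If $F_i \to F$ pointwise on $Y$, then $F$ is a $\kappa$-open $E$-map. If all $F_i$ are coherent, so is $F$.
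\end{lemma}
\begin{proof}
Clearly, $F$ is an $E$-map and the convergence is uniform on compact sets. Given $g,f \in Y$, we can thus select a sequence $(F_k)$ from the net which converges to $F$ at $g$ and locally uniformly on $f+E$, and whose domains eventually contain any ball. For large $k$, there is $g_k \in f+E$ with $F_k(g_k) = f$ and $\norm{g_k-g} \le \kappa\norm{f-F_k(g)}$. An accumulation point $g'$ satisfies $F(g') = f$ and $\norm{g'-g} \le \kappa\norm{f-F(g)}$. Coherence is preserved because the Jacobian determinants of a locally uniformly convergent, equi-Lipschitz sequence converge in the sense of distributions.
\end{proof}

Applying this to difference quotients within a slice, we see that the derivative of a $\kappa$-open slice, wherever it exists, is a $\kappa$-open linear map of $E$. Hence it is invertible, and its inverse has norm at most $\kappa$.

The next lemma adapts known finite-dimensional facts. In particular, the isolation statement in (ii) goes back to Fusek \cite{Fusek}.

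\begin{lemma}\label{lem:open}
Let $F \colon O \to Y$ be a $\kappa$-open $E$-map.
\begin{enumerate}[label=(\roman*)]
\item If $O = Y$ and $F$ is positively homogeneous, there is $c_F$ with $\norm{g} \le c_F\norm{F(g)}$ for all $g$. Thus, $\deg F := \deg(F,U_R(0),f)$ is independent of $f$ and of $R > c_F\norm{f}$.
\item If $F$ is directionally differentiable at $g$, then $F'(g;\cdot)$ is a $\kappa$-open $E$-map, which is coherent if $F$ is. Further, $g$ is isolated in $F^{-1}(F(g))$ and $\deg(F,U_r(g),F(g)) = \deg F'(g;\cdot)$ for small $r > 0$.
\item If $F$ is directionally differentiable on $O$, then $F$ is coherent.
\item Let $F$ be coherent and let $V$ be open and bounded with $\overline V \subset O$. Every $f \notin F(\partial V)$ has at most $\abs{\deg(F,V,f)}$ preimages in $V$. In each slice, equality holds for almost all such $f$.
\item If $g$ is simple, then $\norm{g_1-g_2} \le \kappa\norm{F(g_1)-F(g_2)}$ for all $g_1,g_2$ near $g$.
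\end{enumerate}
\end{lemma}
\begin{proof}
(i) If the slice $F|_E$ is differentiable at $a$, its derivative maps $a$ to $F(a)$, so $\norm{a} \le \kappa\norm{F(a)}$. By Rademacher's theorem and continuity, this holds on all of $E$. Now write $g = a+w$ with $a \in E$ and $w \perp E$. Then $\norm{w} \le \norm{F(g)}$ and $\norm{a} \le \kappa(\norm{F(g)} + \operatorname{Lip}(F)\norm{w})$. The statement on the degree follows from homotopy invariance and excision.

(ii) Lemma~\ref{lem:limit} applies to the maps $(F(g+t\,\cdot)-F(g))/t$. They converge uniformly on the unit ball of $E$, and by (i) the limit has no zero on the unit sphere of $E$. This gives both remaining claims.

(iii) By (ii), every slice is an open map with discrete fibers on a connected open set. By the theorem of Černavskiĭ and Väisälä \cite{Vaisala}, the local index of such a map is positive everywhere or negative everywhere. (For $\dim E = 1$, the map is strictly monotone.) At a point of differentiability, the index is the sign of the Jacobian determinant.

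(iv) A slice maps null sets to null sets. Hence, for almost all $f'$ in $f+E$, all preimages of $f'$ are points of differentiability with nonzero determinants of one sign. For these $f' \notin F(\partial V)$, the number of preimages in $V$ is $\abs{\deg(F,V,f')}$. If $f$ has $m$ distinct preimages in $V$, then all $f'$ near $f$ have at least $m$, since $F$ is open. The degree is locally constant, and the bound follows.

(v) For $g_1,g_2$ near $g$, there is $g'$ with $F(g') = F(g_2)$ and $\norm{g'-g_1} \le \kappa\norm{F(g_2)-F(g_1)}$. This point is also near $g$, so $g' = g_2$.
\end{proof}

\section{Generalized equations}\label{sec:ge}

We first reduce \eqref{eq:ge} to an equation for an $E$-map. Then we compute the degree of its linearization and prove the main theorem.

\subsection{Reduction to finitely many unknowns}\label{subsec:reduction}

Let $(y^*,u^*)$ solve \eqref{eq:ge} with $\zeta = 0$. We set $\xi^* := -A(y^*,u^*)$ and $q^* := y^*+\xi^*$, and we fix $\varepsilon > 0$ and a neighborhood $\UU$ of $u^*$.

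\begin{assumption}[Standing assumptions]\label{asm:standing}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The maps $A(\cdot,u)$, $u \in \UU$, are uniformly Lipschitz on $B_\varepsilon(y^*)$. There are $\mu > 0$ and a compact linear operator $C \colon Y \to Y$ such that
\begin{equation}\label{eq:garding}
	\dual{A(y_2,u)-A(y_1,u)}{y_2-y_1} \ge \mu\norm{y_2-y_1}^2 - \norm{C(y_2-y_1)}^2
\end{equation}
for all $y_1,y_2 \in B_\varepsilon(y^*)$ and $u \in \UU$.
\item The operators $B(\cdot,u)$, $u \in \UU$, are maximally monotone.
\item The maps $A(y,\cdot)$, $y \in B_\varepsilon(y^*)$, and $J_B(q,\cdot)$, $q \in Y$, are continuous at $u^*$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Differentiability assumptions]\label{asm:diff}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For $u \in \UU$, the maps $A(\cdot,u)$ and $J_B(\cdot,u)$ are directionally differentiable on $U_\varepsilon(y^*)$ and $U_\varepsilon(q^*)$, respectively.
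\item The maps $A$ and $J_B$ are directionally differentiable at $(y^*,u^*)$ and $(q^*,u^*)$, respectively.
\item The map $M := A'(y^*,u^*;\cdot,0)$ is linear and $DB(y^*,u^* \mid \xi^*)(\cdot,0)$ is conic.
\end{enumerate}
\end{assumption}

Neither symmetry of $M$ nor Fréchet differentiability of $A$ is assumed. We write $\Sol(u,\zeta)$ for the set of solutions of \eqref{eq:ge} in $B_\varepsilon(y^*)$.

Since $C$ is compact, there is an orthogonal projection $P$ onto a finite-dimensional subspace $E \ne \{0\}$ with $\norm{C(\id-P)}^2 \le \mu/4$. With $\lambda := 2\norm{C}^2$, the maps $A(\cdot,u)+\lambda P$ are strongly monotone with constant $\mu/2$. We put $g^* := \lambda Py^*$. By Theorem~\ref{thm:W}, the inclusion
\[
	g \in A(y,u) + \lambda Py + B(y,u)
\]
has a unique solution $y = S_0(g,u) \in B_\varepsilon(y^*)$ for all $(g,u)$ near $(g^*,u^*)$. It is Lipschitz in $g$ with constant $2/\mu$. We define the $E$-maps
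\[
	F(g,u) := g - \lambda P S_0(g,u).
\]
Then $F(g^*,u^*) = 0$ and, near the reference point,
\begin{equation}\label{eq:corr}
	y \in \Sol(u,\zeta) \text{ and } g = \zeta+\lambda Py
	\quad\Longleftrightarrow\quad
	F(g,u) = \zeta \text{ and } y = S_0(g,u).
\end{equation}

We also apply Theorem~\ref{thm:W} at the neighboring solutions. For $g$ in a small open ball $O$ around $g^*$, and after shrinking $\UU$, it shows that $S_0(g,\cdot)$ is continuous at $u^*$, that $S_0(\cdot,u)$ is directionally differentiable at $g$ for $u \in \UU$, and that $S_0$ is directionally differentiable at $(g^*,u^*)$. The formula for the derivative shows that \eqref{eq:corr} carries over to the linearized equation
\begin{equation}\label{eq:lin}
	k \in A'(y,u;\delta,h) + DB(y,u \mid \zeta-A(y,u))(\delta,h).
\end{equation}
Namely, if $h = 0$ or $(g,u) = (g^*,u^*)$, then
\begin{equation}\label{eq:corrlin}
	\delta \text{ solves \eqref{eq:lin} and } b = k+\lambda P\delta
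	\quad\Longleftrightarrow\quad
	F'(g,u;b,h) = k \text{ and } \delta = S_0'(g,u;b,h).
\end{equation}

\subsection{Linear problems over convex cones}\label{subsec:cones}

In this subsection, $\Theta, G \colon Y \times Y \to Y$ are bounded linear maps with two properties. First, $G-\Theta$ takes its values in $E$. Second, there is $c > 0$ such that, for every nonempty, closed and convex $K \subset Y$, the restriction $\Theta_K$ of $\Theta$ to $\Gamma_K$ is a bijection onto $Y$ with a $c$-Lipschitz inverse. Then
\[
	F_K := G \circ \Theta_K^{-1} \colon Y \to Y
\]
are $E$-maps with a common Lipschitz constant, and $F_K$ is positively homogeneous if $K$ is a cone. The model case is $G(x,\xi) = Mx+\xi$ and $\Theta(x,\xi) = (M+\lambda P)x+\xi$.

\begin{lemma}\label{lem:increasing}
If $(K_i)$ is an increasing net of nonempty, closed and convex sets and $K$ is the closure of their union, then $F_{K_i} \to F_K$ pointwise. Moreover, for every closed convex set $K$ and $x \in K$, we have $F_K'(\Theta(x,0);\cdot) = F_{T_K(x)}$.
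\end{lemma}
\begin{proof}
Let $p = (x,\xi) \in \Gamma_K$ and $q := x+\xi$, so that $x = \Proj_K q$. From
\[
	\norm{\Proj_{K_i}q - x}^2 \le \dist(q,K_i)^2 - \dist(q,K)^2 \to 0,
\]
we see that the points $p_i := (\Proj_{K_i}q,\, q-\Proj_{K_i}q) \in \Gamma_{K_i}$ converge to $p$. Thus $\norm{\Theta_{K_i}^{-1}(\Theta p)-p_i} \le c\norm{\Theta(p-p_i)} \to 0$, which proves the first claim.

For the second claim, which is a version of a result of Zarantonello \cite{Zarantonello}, we use $K_t := (K-x)/t$ with $t \searrow 0$. These sets increase and their union is dense in $T_K(x)$. Since $\Gamma_{K_t} = (\Gamma_K-(x,0))/t$, the map $F_{K_t}$ is the difference quotient of $F_K$ at $\Theta(x,0)$.
\end{proof}

The following proposition is the core of the paper. It requires no regularity of the cone.

\begin{proposition}\label{prop:cone}
Let $\KK \subset Y$ be a closed convex cone. If $F_\KK$ is coherent and $\kappa$-open for some $\kappa$, then $\abs{\deg F_\KK} = 1$.
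\end{proposition}
\begin{proof}
Let $\mathfrak C$ be the set of closed convex cones $\KK$ for which $F_\KK$ is coherent and $\kappa$-open, but $\abs{\deg F_\KK} \ne 1$. Suppose that $\mathfrak C \ne \emptyset$.

\emph{Step 1: A maximal counterexample.}
Let $(\KK_i)$ be a nonempty chain in $\mathfrak C$ and let $\KK$ be the closure of its union. By Lemmas~\ref{lem:increasing} and~\ref{lem:limit}, $F_\KK$ is coherent and $\kappa$-open. It has no zero on the unit sphere of $E$, and $F_{\KK_i} \to F_\KK$ uniformly on the unit ball of $E$. Hence $\deg F_\KK = \deg F_{\KK_i}$ eventually, and $\KK \in \mathfrak C$.

By Zorn's lemma, $\mathfrak C$ has a maximal element, which we call $\KK$ from now on. Let $L := \KK \cap (-\KK)$. If $\KK = L$, then $F_\KK$ is linear, and it is injective by Lemma~\ref{lem:open}(i), so its degree is $\pm1$. Thus $\KK \ne L$.

\emph{Step 2: If $(x,\xi) \in \Gamma_\KK$ and $x \notin L$, then $\Theta(x,\xi)$ is a simple point of $F_\KK$.}
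The cone $T_\KK(x)$ contains $\KK$ and $-x$, so it is strictly larger than $\KK$. By Lemmas~\ref{lem:increasing} and~\ref{lem:open}(ii), $F_{T_\KK(x)}$ is coherent and $\kappa$-open. Maximality gives $\abs{\deg F_{T_\KK(x)}} = 1$. Since the degree is locally constant in the target point, Lemma~\ref{lem:open}(ii) and (iv) show that $\Theta(x,0)$ is simple. The simple points form an open set. Hence $\Theta(x,s\xi)$ is simple for all small $s > 0$.

Now let $\Theta(x,s\xi)$ be simple for some $s > 0$. By Lemma~\ref{lem:open}(v),
\[
	\norm{p_1-p_2} \le c\kappa\norm{G(p_1-p_2)}
\]
for all $p_1,p_2 \in \Gamma_\KK$ near $(x,s\xi)$. For $\tau \ge 1$, the linear map $D_\tau(x',\xi') := (x',\tau\xi')$ is a homeomorphism of $\Gamma_\KK$ onto itself, and for the same $p_1,p_2$ we get
\[
	\norm{GD_\tau(p_1-p_2)} \ge \Bigl(\frac{1}{c\kappa} - (\tau-1)\norm{G}\Bigr)\norm{p_1-p_2}.
\]
Therefore, $G$ is injective on $\Gamma_\KK$ near $(x,\tau s\xi)$ whenever $1 \le \tau < 1+(c\kappa\norm{G})^{-1}$. That is, $\Theta(x,\tau s\xi)$ is simple. This range of $\tau$ does not depend on $s$, so we reach $s = 1$ after finitely many steps.

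\emph{Step 3: There is $v \in Y \setminus \{0\}$ with}
\begin{equation}\label{eq:sep}
	\dual{v}{G(x,\xi)} \le 0 \qquad \forall (x,\xi) \in L \times \KK^\circ.
\end{equation}
Since $\KK \ne L$, the set $L \times \KK^\circ$ is a closed convex cone which is strictly contained in the space $\Gamma_L = L \times L^\perp$. The linear map $F_L$ differs from the identity by an operator of finite rank. If it is not surjective, we take $v \ne 0$ orthogonal to its closed range $G(\Gamma_L)$. Otherwise, $F_L$ is an isomorphism by the Fredholm alternative, and so is $G \colon \Gamma_L \to Y$. Then $G(L \times \KK^\circ)$ is a closed convex cone different from $Y$, and we take $v \ne 0$ from its polar.

\emph{Step 4: Conclusion.}
We consider
\[
	Z := \{f \in Y \mid \dual{v}{f} > 0\},
	\qquad
	X := \{(x,\xi) \in \Gamma_\KK \mid G(x,\xi) \in Z\},
\]
so that $F_\KK^{-1}(Z) = \Theta(X)$. Let $(x,\xi) \in X$. Since $\xi \in \KK^\circ$, \eqref{eq:sep} implies $x \notin L$. By Step~2 and openness, $F_\KK \colon \Theta(X) \to Z$ is a local homeomorphism. It is surjective, because $F_\KK$ is $\kappa$-open on $Y$. It is also proper: the preimage of a compact set $Z_0 \subset Z$ is closed, bounded by Lemma~\ref{lem:open}(i), and contained in $Z_0+E$. Hence it is a covering map.

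For $(x,\xi) \in X$ and $s \in [0,1]$, another application of \eqref{eq:sep} yields
\[
	\dual{v}{G(x,s\xi)} = \dual{v}{G(x,\xi)} - (1-s)\dual{v}{G(0,\xi)} > 0.
\]
Thus, every point of $X$ is joined within $X$ to the convex set $\{(x,0) \mid x \in \KK,\ G(x,0) \in Z\}$. Consequently, $\Theta(X)$ is path-connected. As $Z$ is convex, the covering has one sheet, i.e., every $f \in Z$ has exactly one preimage under $F_\KK$. The equality case of Lemma~\ref{lem:open}(iv) now gives $\abs{\deg F_\KK} = 1$, a contradiction.
\end{proof}

\subsection{Local uniqueness and directional differentiability}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:standing} and~\ref{asm:diff} be satisfied. Then the following conditions are equivalent. Each of them is understood to hold for some $\kappa > 0$ and some neighborhoods $V$ of $y^*$ and $W$ of $(u^*,0)$.
\begin{enumerate}[label=(\alph*)]
\item \emph{(Aubin property with respect to $\zeta$.)} For all $(u,\zeta),(u,\zeta') \in W$ and $y \in \Sol(u,\zeta) \cap V$,
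\[
	\dist(y,\Sol(u,\zeta')) \le \kappa\norm{\zeta-\zeta'}.
\]
\item \emph{(Solvability of the linearizations.)} For all $(u,\zeta) \in W$, $y \in \Sol(u,\zeta) \cap V$ and $k \in Y$, the equation \eqref{eq:lin} with $h = 0$ has at least one solution $\delta$ with $\norm{\delta} \le \kappa\norm{k}$.
\item \emph{(Strong regularity.)} For all $(u,\zeta) \in W$, the set $\Sol(u,\zeta) \cap V$ consists of exactly one point $S(u,\zeta)$, and $S$ is $\kappa$-Lipschitz with respect to $\zeta$.
\end{enumerate}
In this case, $S$ is continuous and directionally differentiable at $(u^*,0)$. Its derivative in the direction $(h,k) \in U \times Y$ is the unique solution $\delta$ of
\begin{equation}\label{eq:linstar}
	k \in A'(y^*,u^*;\delta,h) + DB(y^*,u^* \mid \xi^*)(\delta,h).
\end{equation}
\end{theorem}
\begin{proof}
Clearly, (c) implies (a). We connect the other conditions through
\begin{equation}\label{eq:open}
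	F(\cdot,u) \text{ is $\kappa'$-open on $O$ for all $u \in \UU$},
\end{equation}
where $\kappa'$ is some constant and where $O$ and $\UU$ may be shrunk.

\emph{(a) implies \eqref{eq:open}.}
We set $\kappa' := 1+2\lambda\kappa$. Let $B_{\kappa' r}(g) \subset O$ and $\norm{\zeta'-F(g,u)} \le r$. If $O$ and $\UU$ are small, (a) provides $y' \in \Sol(u,\zeta')$ with $\norm{y'-S_0(g,u)} \le 2\kappa r$. Then $g' := \zeta'+\lambda Py'$ belongs to $B_{\kappa' r}(g)$, and $F(g',u) = \zeta'$ by \eqref{eq:corr}.

\emph{\eqref{eq:open} implies (b).}
This follows from Lemma~\ref{lem:open}(ii), \eqref{eq:corrlin} and the Lipschitz continuity of $S_0(\cdot,u)$.

\emph{(b) implies \eqref{eq:open}.}
We use the classical argument based on Ekeland's principle, cf.\ \cite{AF}. Let $\kappa' := 2(1+\lambda\kappa)$, $B_{\kappa' r}(g_0) \subset O$ and $\norm{f-F(g_0,u)} \le r$. For $\varphi := \norm{F(\cdot,u)-f}$, there is $g \in B_{\kappa' r}(g_0)$ which minimizes $\varphi + \norm{\cdot-g}/\kappa'$ on this ball and satisfies $\varphi(g)+\norm{g-g_0}/\kappa' \le r$. Suppose that $\varphi(g) > 0$. Then $g$ is an interior point of the ball. By (b) and \eqref{eq:corrlin}, there is $b$ with $F'(g,u;b,0) = f-F(g,u)$ and $\norm{b} \le \kappa'\varphi(g)/2$. In the direction $b$, the minimized function has a derivative of at most $-\varphi(g)/2$, which is impossible. Hence $F(g,u) = f$.

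\emph{\eqref{eq:open} implies (c).}
By Lemma~\ref{lem:open}(iii), all $F(\cdot,u)$ are coherent. By Lemma~\ref{lem:open}(ii), the map $F^* := F'(g^*,u^*;\cdot,0)$ is coherent and $\kappa'$-open. Assumption~\ref{asm:diff}(iii) says that the graph of $DB(y^*,u^* \mid \xi^*)(\cdot,0)$ equals $T(\Gamma_\KK)$ for a closed convex cone $\KK$, where
\[
	T(x,\xi) = (x,Hx+\xi) \qquad\text{or}\qquad T(x,\xi) = (Hx+\xi,x).
\]
Writing $T(x,\xi) = (\delta,\eta)$, we define $G(x,\xi) := M\delta+\eta$ and $\Theta(x,\xi) := (M+\lambda P)\delta+\eta$. The isomorphism $T$ maps each $\Gamma_K$ onto the graph of a maximally monotone operator, and $M+\lambda P$ is bounded and strongly monotone. Hence $\Theta$ and $G$ have the two properties required in Section~\ref{subsec:cones}. By \eqref{eq:corrlin}, $F^* = F_\KK$. Proposition~\ref{prop:cone} yields $\abs{\deg F^*} = 1$.

For small $r > 0$, we have $\deg(F(\cdot,u^*),U_r(g^*),0) = \deg F^*$. As $(u,\zeta) \to (u^*,0)$, the equi-Lipschitz $E$-maps $F(\cdot+\zeta,u)-\zeta$ converge pointwise to $F(\cdot,u^*)$, hence uniformly on $B_r(g^*) \cap E$. Therefore,
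\begin{equation}\label{eq:degree}
	\deg(F(\cdot,u),U_r(g^*+\zeta),\zeta) = \deg F^* \in \{-1,1\}
\end{equation}
for $(u,\zeta)$ near $(u^*,0)$. Thus, $F(\cdot,u) = \zeta$ has a solution $g(u,\zeta) \in U_r(g^*+\zeta)$, which is unique in this ball by Lemma~\ref{lem:open}(iv). Since $r$ can be chosen arbitrarily small, $g(u,\zeta) \to g^*$ as $(u,\zeta) \to (u^*,0)$.

It follows that the maps $F(\cdot,u)$ with $u$ near $u^*$ are injective on a common neighborhood of $g^*$. The proof of Lemma~\ref{lem:open}(v) gives
\begin{equation}\label{eq:twopoint}
	\norm{g_1-g_2} \le \kappa'\norm{F(g_1,u)-F(g_2,u)}
\end{equation}
for all $(g_1,u)$ and $(g_2,u)$ near $(g^*,u^*)$. In view of \eqref{eq:corr}, condition (c) holds with $S(u,\zeta) := S_0(g(u,\zeta),u)$, and $S$ is continuous at $(u^*,0)$.

\emph{Differentiability.}
We fix $(h,k)$. The $E$-maps $b \mapsto F(g^*+tb,u^*+th)/t$ converge pointwise to $F'(g^*,u^*;\cdot,h)$ as $t \searrow 0$. The limit is surjective by Lemma~\ref{lem:limit} and injective by \eqref{eq:twopoint}. Let $b$ be the preimage of $k$. By \eqref{eq:corrlin}, $\delta := S_0'(g^*,u^*;b,h)$ is the only solution of \eqref{eq:linstar}. Further, \eqref{eq:twopoint} gives
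\[
	\norm{g(u^*+th,tk)-g^*-tb} \le \kappa'\norm{tk-F(g^*+tb,u^*+th)} = o(t).
\]
Since $S_0$ is uniformly Lipschitz in $g$, we obtain $S(u^*+th,tk) = y^*+t\delta+o(t)$.
\end{proof}

We next derive a counterpart of the coherent orientation condition from \cite{Robinson}.

\begin{corollary}\label{cor:det}
Let Assumptions~\ref{asm:standing} and~\ref{asm:diff} be satisfied and let $Y$ be separable. Then (a)--(c) hold if and only if there are $\sigma \in \{-1,1\}$ and $c_0 > 0$ such that
\[
	\sigma\det\bigl(\id_E - \lambda P S_0'(g,u;\cdot,0)|_E\bigr) \ge c_0
\]
for all $(g,u)$ near $(g^*,u^*)$ for which $S_0'(g,u;\cdot,0)$ is linear.
\end{corollary}
\begin{proof}
The determinant is the Jacobian of a slice of $F(\cdot,u)$. Under (a)--(c), its modulus is at least $(\kappa')^{-\dim E}$ by \eqref{eq:twopoint}, and its sign is $\deg F^*$ by \eqref{eq:degree}.

Conversely, the Lipschitz map $S_0(\cdot,u)$ is Gâteaux differentiable outside a set which is null for every nondegenerate Gaussian measure \cite{Phelps}. By Fubini's theorem, the inequality holds almost everywhere on the slices through a dense subset of $E^\perp$. By the distributional continuity of Jacobians, it holds almost everywhere on every slice. Together with the Lipschitz bound, it gives a uniform bound on the inverses of the derivatives. Up to a reflection, the slices are thus maps of bounded length distortion, and such maps are $\kappa'$-open with $\kappa'$ depending only on these bounds \cite{MV}.

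Now let $g \in O$ and $k \in Y$. We write $k = a+w$ with $a \in E$ and $w \perp E$. As in Lemma~\ref{lem:limit}, the slices of $F'(g,u;\cdot,0)$ are $\kappa'$-open. Applying this to the slice through $w$, we find $b$ with $F'(g,u;b,0) = k$ and $\norm{b-w} \le \kappa'\norm{k-F'(g,u;w,0)}$. Hence $\norm{b}$ is bounded by a fixed multiple of $\norm{k}$, and (b) follows from \eqref{eq:corrlin}.
\end{proof}

If $B = N_K$ with a polyhedric set $K$, the range of $S_0'(g,u;\cdot,0)$ is the critical cone. For Gâteaux differentiable $A$, Corollary~\ref{cor:det} thus involves only linear equations, posed on critical cones that are subspaces.

\begin{remark}\label{rem:main}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item
Conditions (a)--(c) are also equivalent to the estimate
\begin{equation}\label{eq:apriori}
	\norm{y_1-y_2} \le \kappa\norm{\zeta_1-\zeta_2}
	\qquad \forall (u,\zeta_i) \in W,\ y_i \in \Sol(u,\zeta_i) \cap V.
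\end{equation}
This passage from uniqueness to existence is the classical direction, cf.\ \cite{KK}. Indeed, \eqref{eq:apriori} implies \eqref{eq:twopoint} for $F(\cdot,u)$ and for its directional derivatives. The slices of these derivatives have closed range, and they have open range by invariance of domain. So they are surjective, and (b) follows.
\item
Neither part of Assumption~\ref{asm:diff}(iii) can be dropped; see \cite{KK} for examples of this kind. In polar coordinates on $\R^2$, let $\psi := r^2\cos3\vartheta$. Away from the origin, $\nabla^2\psi$ is bounded and
\[
	\det\nabla^2\psi = -14\cos^2 3\vartheta - 9\sin^2 3\vartheta \le -9.
\]
Moreover, $\nabla\psi$ is positively homogeneous with $\abs{\nabla\psi} \ge 2r$. Its range is therefore open and closed in $\R^2 \setminus \{0\}$, so $\nabla\psi$ is surjective and $\zeta = \nabla\psi(y)$ satisfies (b) at $y^* = 0$. But $\nabla\psi(-y) = \nabla\psi(y)$, so (c) fails. This equation is of the form \eqref{eq:ge} with $A = \nabla\psi$, $B = 0$, and also with $A = -m\id$, $B = \nabla\psi+m\id$ for large $m$.
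\end{enumerate}
\end{remark}

\section{Quasi-generalized equations}\label{sec:qge}

We turn to \eqref{eq:qge}. The substitution $z = y-\Phi(y,u)$ used in \cite{W20,W22} need not be invertible for large $\Phi$. We therefore take the multiplier $\xi = -A(y,u)$ as the new unknown, as in Mosco's duality for VIs \cite{Mosco}.

Let $(y^*,u^*)$ solve \eqref{eq:qge} with $\zeta = 0$. We set $z^* := y^*-\Phi(y^*,u^*)$, $\xi^* := -A(y^*,u^*)$ and $q^* := z^*+\xi^*$.

\begin{assumption}\label{asm:qge}
There are $\varepsilon > 0$ and a neighborhood $\UU$ of $u^*$ such that the following hold, with constants independent of $u \in \UU$.
\begin{enumerate}[label=(\roman*)]
\item On $B_\varepsilon(y^*)$, the map $A(\cdot,u)$ is strongly monotone with constant $\mu_A$ and Lipschitz with constant $L_A$. With $\gamma_A := L_A/\mu_A$, we set $\theta_A := 2\sqrt{\gamma_A}/(1+\gamma_A)$ if every $A(\cdot,u)$ is a gradient, and $\theta_A := 1/\gamma_A$ otherwise.
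\item On $B_\varepsilon(y^*)$, the map $\Phi(\cdot,u)$ is Lipschitz with an arbitrary constant $L_\Phi$. There is an orthogonal projection $Q$ of finite rank, independent of $u$, such that $(\id-Q)\Phi(\cdot,u)$ is Lipschitz with a constant $L_0 < \theta_A$.
\item The operators $B(\cdot,u)$ are maximally monotone. The maps $A(y,\cdot)$, $\Phi(y,\cdot)$ and $J_B(q,\cdot)$ are continuous at $u^*$ for all $y \in B_\varepsilon(y^*)$ and $q \in Y$.
\item The maps $A(\cdot,u)$ and $\Phi(\cdot,u)$ are directionally differentiable on $U_\varepsilon(y^*)$, and $J_B(\cdot,u)$ is so on $U_\varepsilon(q^*)$. Further, $A$ and $\Phi$ are directionally differentiable at $(y^*,u^*)$, and $J_B$ is so at $(q^*,u^*)$.
\item The maps $A'(y^*,u^*;\cdot,0)$ and $\Phi'(y^*,u^*;\cdot,0)$ are linear and $DB(z^*,u^* \mid \xi^*)(\cdot,0)$ is conic.
\end{enumerate}
\end{assumption}

With $Q = 0$, item (ii) is the smallness condition of \cite[Assumption~4.2]{W22}. A suitable $Q$ exists, without any restriction on the size of $\Phi$, if the maps $\Phi(\cdot,u)$ are uniformly Lipschitz into a Banach space which is compactly embedded in $Y$. After shrinking $\varepsilon$ and $\UU$, it also exists if $\Phi$ is $C^1$ and its partial derivative with respect to $y$ at $(y^*,u^*)$ is compact.

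The linearization of \eqref{eq:qge} at a solution $y$ is
\begin{equation}\label{eq:linqge}
	0 \in A'(y,u;\delta,h) + DB\bigl(y-\Phi(y,u)+\zeta,u \mid -A(y,u)\bigr)\bigl(\delta-\Phi'(y,u;\delta,h)+k,\,h\bigr).
\end{equation}

\begin{theorem}\label{thm:qge}
Let Assumption~\ref{asm:qge} be satisfied and let $\Sol(u,\zeta)$ be the set of solutions of \eqref{eq:qge} in $B_\varepsilon(y^*)$. Then conditions (a), (b) and (c) of Theorem~\ref{thm:main}, with \eqref{eq:linqge} in place of \eqref{eq:lin}, are equivalent to each other and to \eqref{eq:apriori}. If they hold, the local solution map $S$ is continuous and directionally differentiable at $(u^*,0)$, and $S'(u^*,0;h,k)$ is the unique solution of \eqref{eq:linqge} at $(y,u,\zeta) = (y^*,u^*,0)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:W} with $B = 0$, the equation $A(y,u)+\xi = 0$ has a unique local solution $y = \Psi(\xi,u)$ for $(\xi,u)$ near $(\xi^*,u^*)$. The maps $\Psi(\cdot,u)$ are uniformly bi-Lipschitz and directionally differentiable, and $\Psi(\xi,\cdot)$ is continuous at $u^*$. Further, $\Psi$ is directionally differentiable at $(\xi^*,u^*)$, and $\Psi'(\xi^*,u^*;\cdot,0) = -A'(y^*,u^*;\cdot,0)^{-1}$ is linear. We define
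\[
	\hat A(\xi,u) := \Phi(\Psi(\xi,u),u) - \Psi(\xi,u),
	\qquad
	\hat B(\cdot,u) := B(\cdot,u)^{-1}.
\]
Then $y = \Psi(\xi,u)$ solves \eqref{eq:qge} if and only if
\begin{equation}\label{eq:dual}
	\zeta \in \hat A(\xi,u) + \hat B(\xi,u).
\end{equation}

We check the assumptions of Theorem~\ref{thm:main} for \eqref{eq:dual} at $(\xi^*,u^*)$. Note that $\hat A(\xi^*,u^*) = -z^*$. We have $J_{\hat B}(q,u) = q-J_B(q,u)$, and hence $D\hat B(\xi,u \mid z)(\cdot,h)$ is the inverse of $DB(z,u \mid \xi)(\cdot,h)$. In particular, it is conic at the reference point for $h = 0$. Since $\Phi$ is uniformly Lipschitz in its first argument, the chain rule applies to $\hat A$. Only \eqref{eq:garding} remains to be verified.

Let $y_i = \Psi(\xi_i,u)$, $i = 1,2$, and let $\Delta$ denote the difference of the values for $i = 2$ and $i = 1$. We have $\dual{\Delta A}{\Delta y} \ge \theta_A\norm{\Delta A}\norm{\Delta y}$. This is immediate for $\theta_A = 1/\gamma_A$. For gradients, it follows from the inequality
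\[
	(\mu_A+L_A)\dual{\Delta A}{\Delta y} \ge \mu_AL_A\norm{\Delta y}^2 + \norm{\Delta A}^2,
\]
see \cite[Theorem~2.2]{W22}. Using $\Delta\xi = -\Delta A$, we find
\begin{align*}
	\dual{\Delta\hat A}{\Delta\xi}
	&= \dual{\Delta y-(\id-Q)\Delta\Phi}{\Delta A} - \dual{\Delta\Phi}{Q\Delta A} \\
	&\ge (\theta_A-L_0)\norm{\Delta y}\norm{\Delta\xi} - L_\Phi\norm{\Delta y}\norm{Q\Delta\xi} \\
	&\ge \frac{\theta_A-L_0}{L_A}\norm{\Delta\xi}^2 - \frac{L_\Phi}{\mu_A}\norm{\Delta\xi}\norm{Q\Delta\xi}.
\end{align*}
Young's inequality gives \eqref{eq:garding}, where $C$ is a multiple of $Q$.

Thus, Theorem~\ref{thm:main} and Remark~\ref{rem:main}(i) apply to \eqref{eq:dual}. The substitution $\eta = -A'(y,u;\delta,h)$ is a bi-Lipschitz bijection of $Y$ and transforms the linearization of \eqref{eq:dual} into \eqref{eq:linqge}. All assertions are therefore transferred by $y = \Psi(\xi,u)$ and the chain rule.
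\end{proof}

The next example shows that, for gradients, the number $\theta_A$ in Assumption~\ref{asm:qge}(ii) cannot be replaced by a larger one.

\begin{example}\label{ex:shift}
Let $\gamma \ge 1$, $\tau > 1$ and $\beta := (\gamma-1)/(2\sqrt\gamma)$, and let $\Sigma$ be the left shift on $\ell^2$. On $Y = \ell^2 \times \ell^2$, we use $B = N_K$ with the subspace $K := \{0\} \times \ell^2$ and
\[
	A(y) := \bigl((1+2\beta^2)y_1+\beta y_2,\ \beta y_1+y_2\bigr),
	\qquad
	\Phi(y) := \Bigl(\frac{\tau}{1+\beta^2}\Sigma(y_1-\beta y_2),\ 0\Bigr).
\]
The operator $A$ is self-adjoint with condition number $\gamma$. Hence $\theta_A = (1+\beta^2)^{-1/2}$ and $\norm{\Phi} = \tau\theta_A$. Equation \eqref{eq:qge} reads
\[
	y_2 = -\beta y_1, \qquad (\id-\tau\Sigma)y_1 = -\zeta_1.
\]
The operator $\id-\tau\Sigma = -\tau\Sigma(\id-\tau^{-1}\Sigma^*)$ is surjective, and its kernel is spanned by $(\tau^{-j})_{j \in \mathbb N}$. Thus, (a) and (b) hold, but every solution set is a line.
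\end{example}

\section{Applications}\label{sec:appl}

\subsection{Stationary points in sparse optimization}

Let $Y = L^2(\Omega)$ for a finite measure space $\Omega$, and let $y^*$ be a stationary point of $j+\norm{\cdot}_{L^1}$. We assume that $j$ is $C^2$ near $y^*$ and that $j''(y^*)$ is the sum of a coercive and a compact operator. We take $A = j'$ and $B = \partial\norm{\cdot}_{L^1}$. Then \eqref{eq:garding} holds for small $\varepsilon$.

The resolvent is pointwise soft thresholding. By dominated convergence, it is directionally differentiable at every $q$, and its derivative is the projection onto the cone
\[
	\{v \in Y \mid v = 0 \text{ on } \{\abs{q} < 1\},\ qv \ge 0 \text{ on } \{\abs{q} = 1\}\}.
\]
So the proto-derivative is conic and Theorem~\ref{thm:main} applies. If the stationary points of $j+\norm{\cdot}_{L^1}-\dual{\zeta}{\cdot}$ have the Aubin property at $y^*$, they are locally unique and directionally differentiable at $\zeta = 0$. Here, $y^*$ need not be a local minimizer.

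\subsection{QVIs of obstacle type}

Let $\Omega \subset \R^d$ be open and bounded, $Y = H_0^1(\Omega)$ and $U = H^{-1}(\Omega)$. Functionals on $Y$ are identified with their Riesz representatives. For a bounded, measurable and uniformly positive definite matrix field $a$, not necessarily symmetric, we set
\[
	\dual{\cA y}{v} := \int_\Omega a\nabla y \cdot \nabla v \,\mathrm dx.
\]
The cone $K := \{v \in Y \mid v \le 0\}$ is polyhedric \cite{Mignot}, and $N_K(z)$ consists of the nonnegative functionals which vanish at $z \in K$. We consider the QVI
\begin{equation}\label{eq:obstacle}
	u \in \cA y + N_K(y-\Phi(y)+\zeta),
\end{equation}
whose constraint is $y \le \Phi(y)-\zeta$. Let $y^*$ be a solution for $(u^*,0)$, and put $z^* := y^*-\Phi(y^*)$ and $\xi^* := u^*-\cA y^*$. We write $w^\pm := \max(\pm w,0)$.

\begin{theorem}\label{thm:obstacle}
Let $\Phi \colon Y \to Y$ be $C^1$ near $y^*$ and let $\Phi'(y^*)$ be compact. Then Theorem~\ref{thm:qge} applies to \eqref{eq:obstacle}, and its conditions (a)--(c) hold if and only if $\delta = 0$ is the only $\delta \in Y$ which satisfies, with $w := \delta-\Phi'(y^*)\delta$,
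\begin{equation}\label{eq:crit}
	\dual{\xi^*}{\abs{w}} = 0,
	\qquad
	\dual{\cA\delta}{v} \le 0
	\quad\text{for all } v \in Y \text{ with } z^*-w^- \le v \le w^+-z^*.
\end{equation}
\end{theorem}

This condition is a function space analogue of the characterization of P-matrices by the absence of sign reversal \cite{GN}.

\begin{proof}
Assumption~\ref{asm:qge} holds by the comments following it and by polyhedricity. We will use that the lattice operations on $Y$ are continuous and weakly sequentially continuous.

\emph{Sufficiency.}
Suppose that \eqref{eq:apriori} fails. Then there are solutions $y_{i,n} \to y^*$ for data $(u_n,\zeta_{i,n}) \to (u^*,0)$, $i = 1,2$, with $t_n := \norm{y_{1,n}-y_{2,n}} > 0$ and $\norm{\zeta_{1,n}-\zeta_{2,n}} = o(t_n)$. We set
\[
	z_{i,n} := y_{i,n}-\Phi(y_{i,n})+\zeta_{i,n} \to z^*,
	\qquad
	\xi_{i,n} := u_n-\cA y_{i,n} \to \xi^*,
\]
as well as $\delta_n := (y_{1,n}-y_{2,n})/t_n$ and $w_n := (z_{1,n}-z_{2,n})/t_n$. Along a subsequence, $\delta_n \weakly \delta$. With $w := \delta-\Phi'(y^*)\delta$, the assumptions on $\Phi$ give
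\begin{equation}\label{eq:same}
	(w_n-w)-(\delta_n-\delta) \to 0 \quad\text{in } Y.
\end{equation}
The monotonicity of $N_K$ yields $\dual{\cA\delta_n}{w_n} \le 0$. Since $\norm{\delta_n} = 1$ and $\cA$ is coercive, \eqref{eq:same} implies $\delta \ne 0$. We show that $\delta$ satisfies \eqref{eq:crit}.

We have $0 \le t_nw_n^- \le -z_{1,n}$ and $0 \le t_nw_n^+ \le -z_{2,n}$. Hence $\dual{\xi_{1,n}}{w_n^-} = \dual{\xi_{2,n}}{w_n^+} = 0$, and in the limit $\dual{\xi^*}{\abs{w}} = 0$.

For the second condition, it suffices by scaling to treat $v$ with $z^*-w^- \le 2v \le w^+-z^*$. We define
\[
	m_n := \min(-z_{1,n},-z_{2,n}),
	\qquad
	v_n := \max\bigl(-w_n^- - m_n,\ \min(v,\ w_n^+ + m_n)\bigr).
\]
Then $m_n \to -z^*$ in $Y$ and $(1+t_n^{-1})z_{1,n} \le v_n \le -(1+t_n^{-1})z_{2,n}$. Thus $\dual{\xi_{1,n}}{v_n} \ge 0 \ge \dual{\xi_{2,n}}{v_n}$, which gives $\dual{\cA\delta_n}{v_n} \le 0$.

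We may assume that $w_n \to w$ and $m_n \to -z^*$ almost everywhere. Due to the factor $2$, at almost every point we have $v_n = v$ for all large $n$. So the indicator functions of $\Omega_n := \{v_n \ne v\}$ tend to zero almost everywhere. On $\Omega_n$, the function $v_n$ equals $w_n^+ + m_n$ or $-w_n^- - m_n$. Therefore,
\[
	\nabla(v_n-v) = \chi_n\nabla(w_n-w) + r_n,
	\qquad
	\abs{r_n} \le 1_{\Omega_n}\bigl(\abs{\nabla w}+\abs{\nabla m_n}+\abs{\nabla v}\bigr),
\]
where $\chi_n$ is the indicator function of a subset of $\Omega_n$. In particular, $r_n \to 0$ in $L^2$ and $v_n \weakly v$ in $Y$. Together with \eqref{eq:same}, this gives
\[
	0 \ge \dual{\cA\delta_n}{v_n}
	= \dual{\cA\delta}{v} + \int_\Omega \chi_n\,a\nabla(w_n-w) \cdot \nabla(w_n-w)\,\mathrm dx + o(1).
\]
The integral is nonnegative, so $\dual{\cA\delta}{v} \le 0$.

\emph{Necessity.}
Let (c) hold and let $\delta$ satisfy \eqref{eq:crit}. We put $x_1 := z^*-w^-$ and $x_2 := z^*-w^+$, which belong to $K$, and claim that
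\begin{equation}\label{eq:bipolar}
	-\cA\delta \in \overline{N_K(x_1)-N_K(x_2)}.
\end{equation}
By the bipolar theorem, we have to show $\dual{\cA\delta}{v} \le 0$ for all $v \in (-T_K(x_1)) \cap T_K(x_2)$. Such a $v$ is the limit of functions $p_n \ge c_nx_1$ and of functions $q_n \le -c_nx_2$, for suitable $c_n > 0$. Then $q_n^+-p_n^- \to v$ and $c_nx_1 \le q_n^+-p_n^- \le -c_nx_2$. Hence \eqref{eq:crit} implies the claim.

Let $\eta_i \in N_K(x_i)$ and $t > 0$. We set $z_1 := z^*-tw^-$ and $z_2 := z^*-tw^+$. The first condition in \eqref{eq:crit} shows that $\xi^*+t\eta_i \in N_K(z_i)$. Thus, $y_i := y^*-t\cA^{-1}\eta_i$ solves \eqref{eq:obstacle} for $u = u^*$ and $\zeta_i := z_i-y_i+\Phi(y_i)$. We apply (c), divide by $t$ and let $t \searrow 0$. For $\tilde\delta := -\cA^{-1}(\eta_1-\eta_2)$, this results in
\[
	\norm{\tilde\delta} \le \kappa\norm{w-\tilde\delta+\Phi'(y^*)\tilde\delta}.
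\]
By \eqref{eq:bipolar}, we can let $\tilde\delta \to \delta$. The right-hand side then tends to zero, so $\delta = 0$.
\end{proof}

The criterion can be verified without any bound on the norm of $\Phi'(y^*)$ in $Y$. For instance, suppose in the setting of Theorem~\ref{thm:obstacle} that $\Phi'(y^*)$ maps $Y$ into $L^\infty(\Omega)$ and that
\[
	\norm{\Phi'(y^*)\delta}_{L^\infty} < \norm{\delta}_{L^\infty}
	\qquad\text{for all nonzero } \delta \in Y \cap L^\infty(\Omega).
\]
If $\delta$ satisfies \eqref{eq:crit} and $s := \norm{\Phi'(y^*)\delta}_{L^\infty}$, then $v = (\delta-s)^+$ and $v = -(\delta+s)^-$ are admissible in \eqref{eq:crit}. For both choices, $\dual{\cA v}{v} = \dual{\cA\delta}{v} \le 0$. Hence $\abs{\delta} \le s$, which forces $\delta = 0$. The solution of \eqref{eq:obstacle} is therefore locally unique, and it is directionally differentiable in $H_0^1(\Omega)$ at $(u^*,0)$.

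\end{document}
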